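\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\G}{\mathscr G}
\newcommand{\T}{\mathcal T}
\newcommand{\V}{\mathcal V}
\newcommand{\Y}{\mathcal Y}
\newcommand{\F}{\mathcal F}
\newcommand{\D}{\mathbb D}
\newcommand{\Tg}{T_{\rm gate}}
\newcommand{\Ts}{T_{\rm state}}
\newcommand{\Ht}{\widetilde H_0}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{On Sharp Controllability Times of Single-Input Quantum Systems\\
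From a Residual Network Perspective}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A $d$-level quantum system with drift $H_0$ and one control Hamiltonian $H_1$
is generically controllable, but steering it takes time even when the control
amplitude is unlimited. We determine the order of this time for generic
systems. The reachable set is treated as the hypothesis set of a
continuous-time residual network, and a contraction-type inequality shows that
its Gaussian complexity grows at most linearly in time. It follows that
\emph{every} single-input system needs time at least $c\sqrt d/\sigma$ to
approximate most gates, where $\sigma$ is the standard deviation of the
spectrum of $H_0$. Conversely, for an isotropic random $H_1$ and any drift whose
traceless part has stable rank at least $C\log d$, with high probability all
gates can be implemented in time $C\sqrt d/\sigma$. The constants are absolute.
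We also determine the state-to-state time when the width of the spectrum is
comparable to $\sigma$. For energy levels $\lambda_k\sim k^\alpha$ with
$\alpha>0$, the two times have exact orders $d^{1/2-\alpha}$ and $d^{-\alpha}$.
Hence the state-to-state time always tends to zero, while the gate time does so
exactly when $\alpha>1/2$.
\end{abstract}

\section{Introduction}

The basic model of quantum control is the bilinear Schr\"odinger equation
$i\dot U=(H_0+u(t)H_1)U$. Whether it can produce every gate is decided by a Lie
algebra condition \cite{Jur}. How long this takes is much less understood.
Arbitrarily strong and fast controls do not make the time zero, because only
the drift moves population between eigenspaces of $H_1$. Khaneja, Brockett and
Glaser \cite{KBG} computed optimal times when the controls generate a symmetric
subgroup. In large dimension, a single control is far from that situation.

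Several methods give estimates. Agrachev and Chambrion \cite{AC} studied the
controllability time of single-input systems by Riemannian techniques, and
bounded it from both sides through the diameter of a flag manifold. Lower
bounds have been derived from operators that commute with the controls
\cite{ARBR,LARR,WB}, from the geometry of homogeneous spaces \cite{JLB}, and
from the Baker--Campbell--Hausdorff formula \cite{KOM}. Information-theoretic
bounds \cite{LM} assume a limited bandwidth. In the other direction, Lee, Arenz,
Burgarth and Rabitz \cite{LABR} proved the upper bound
$\pi d^2(d-1)/(2g_{\min})$ when all diagonal entries are controlled, where
$g_{\min}$ is the smallest coupling present. For driftless systems with a
quadratic cost, volumes of reachable sets have been estimated in
\cite{Brown,Fang,LZ}.

To our knowledge, these works leave open how the controllability time of a
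generic single-input system depends on $d$. Chambrion and Mendico \cite{CM}
recently posed a version of this problem: if the drift spectrum is prescribed
and the control Hamiltonian is isotropic and random, does the state-to-state
time vanish as $d$ grows?

Our starting point comes from learning theory. Huang, Sun and Wu \cite{HSW}
bound the Rademacher complexity of a continuous-time residual network in three
steps. They prove a contraction inequality with a non-positive correction term.
They use it to obtain a recursion over the layers whose increment is
proportional to the step size. Finally they let the number of layers tend to
infinity. The resulting bound does not count parameters. This suits our problem,
in which a control has infinitely many parameters on every time interval. Their
bound is exponential in the terminal time, however, and such growth would give
only a logarithmic lower bound on the control time. We follow their scheme with
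a different contraction inequality, which gives linear growth for unitary flows.

The paper makes the following contributions.
\begin{itemize}
\item[(i)] We bound the Gaussian complexity of the reachable set and deduce a
speed limit of order $\sqrt d/\sigma$. It holds for every single-input system
and all but an exponentially small fraction of target gates, even if a constant
normalized error is allowed.
\item[(ii)] If $H_1$ is non-resonant and almost all couplings in each row of the
drift have modulus at least $a$, we show that every gate can be implemented in
time $C/a$, in every dimension. We also bound the state-to-state time.
\item[(iii)] For isotropic random control Hamiltonians, the gate bounds match up
to an absolute constant. The state bounds match for all power-law spectra, which
answers the question above for these spectra, with the exact rate.
\end{itemize}

Section~\ref{s:form} sets up the problem. Section~\ref{s:main} states the
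results and compares them with earlier estimates. The proofs occupy
Section~\ref{s:proofs} and two appendices. Section~\ref{s:concl} lists what
remains open.

\section{Notations and problem formulation}\label{s:form}

\subsection{Notations}
We regard $\mathbb C^{d\times d}$ as a real Euclidean space with inner product
$\langle A,A'\rangle=\re\tr(A^*A')$ and norm $\|\cdot\|_F$. The operator norm is
$\|\cdot\|$, and $A\circ A'$ is the entrywise product. A standard Gaussian
$g\in\mathbb C^{d\times d}$ has entries whose real and imaginary parts are
independent $N(0,1)$ variables. We write $\D$ for the group of diagonal
unitaries, $\mathfrak m$ for the Haar probability measure on $\mathrm U(d)$, and
$\mathbf 1$ for the all-ones vector. The letters $c,C,C_1,\ldots$ denote
positive absolute constants.

Let $H_0,H_1$ be Hermitian, with $H_0$ not a multiple of $I$. Matrices are
written in an orthonormal eigenbasis $e_1,\ldots,e_d$ of $H_1$, so that
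$H_1=\diag(\mu_1,\ldots,\mu_d)$. Table~\ref{t:not} defines the quantities
attached to the drift.

\begin{table}[ht]
\centering
\caption{Quantities attached to the drift.}\label{t:not}
\begin{tabular}{ll}
\toprule
Symbol & Meaning\\
\midrule
$\Ht=H_0-d^{-1}(\tr H_0)I$ & Traceless part\\
$\sigma=\|\Ht\|_F/\sqrt d$ & Standard deviation of the spectrum\\
$\kappa=\|\Ht\|/\sigma\ge1$ & Relative width; $d/\kappa^2$ is the stable rank of $\Ht$\\
$B$ & Off-diagonal part of $H_0$; its entries are the couplings\\
$r_j=\|Be_j\|_2$ & Total coupling of level $j$\\
$\bar r,\ r_{\min}$ & Mean and minimum of $r_1,\ldots,r_d$\\
\bottomrule
\end{tabular}
\end{table}

Since $\sum_jr_j^2=\|B\|_F^2\le\|\Ht\|_F^2$, we have
\begin{equation}\label{e:rs}
r_{\min}\le\bar r\le\sigma .
\end{equation}

\subsection{The control system and its residual network modeling}
For a real piecewise constant control $u$ of arbitrary amplitude, let $U_u$
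solve
\begin{equation}\label{e:sys}
i\dot U_u(t)=(H_0+u(t)H_1)U_u(t),\qquad U_u(0)=I .
\end{equation}
As in \cite{KBG,AC}, the unbounded control can be traded for the compact set of
effective Hamiltonians
\[
\V=\operatorname{conv}\{DBD^*:D\in\D\}.
\]
If $D=\diag(z)$, then $DBD^*=B\circ zz^*$. Because $B$ has zero diagonal,
averaging over independent phases with prescribed means gives
\begin{equation}\label{e:poly}
B\circ zz^*\in\V\qquad\text{whenever }\|z\|_\infty\le1 .
\end{equation}
In particular $0\in\V$. Let $\Y^T$ be the closure of the set of endpoints $Y(T)$
of
\begin{equation}\label{e:cont}
\dot Y(t)=-iA(t)Y(t),\qquad Y(0)\in\D,\qquad A:[0,T]\to\V\text{ measurable}.
\end{equation}
This is the hypothesis set of a linear continuous-time residual network with
weights $A(t)$. To define its counterpart with $L$ layers, put $\tau=T/L$ and
choose finite $\tau$-nets $\V_L\subset\V$ and $\Y_L^0\subset\D$ in the operator
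norm. Set
\begin{equation}\label{e:disc}
\Y_L^{l+1}=\{e^{-i\tau A}Y:\ A\in\V_L,\ Y\in\Y_L^l\},\qquad 0\le l<L .
\end{equation}

\subsection{The minimal time problems for gates and states}
For $U\in\mathrm U(d)$, let $\T(U)$ be the infimum of all $T$ such that $U$ lies
in the closure of
\[
\{e^{i\vartheta}U_u(t):\ \vartheta\in\mathbb R,\ 0\le t\le T,\ u\text{ a control}\}.
\]
The function $\T$ ignores global phases and satisfies
$\T(UU')\le\T(U)+\T(U')$. Its sublevel sets $\F^T=\{U:\T(U)\le T\}$ are compact,
so $\T$ is lower semicontinuous. We study
\[
\Tg=\sup_{U}\T(U),\qquad
\Ts=\sup_{\|\psi_0\|_2=\|\psi_1\|_2=1}\ \inf\{\T(U):U\psi_0=\psi_1\}.
\]

When $\Tg<\infty$, taking closures does not affect these two numbers. Indeed,
the system is then exactly controllable modulo phases \cite{BGRS}. By Krener's
theorem \cite{Jur}, the set reached within any positive time has interior in the
projective unitary group. Composing this open set with a dense set of reachable
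gates or states gives every target exactly, up to phase.

\section{Main results}\label{s:main}

We first state the inequality that controls a single layer.

\begin{definition}
Let $g$ be a standard Gaussian vector in a Euclidean space $E$, with law
$\gamma$. For a compact set $\Y\subset E$, put
$h_\Y(x)=\max_{y\in\Y}\langle x,y\rangle$. The \emph{Gaussian complexity} of
$\Y$ is $\G(\Y)=\E h_\Y(g)$. A map $v:\Y\to E$ is \emph{dissipative} if
$\langle v(y)-v(y'),y-y'\rangle\le0$ for all $y,y'\in\Y$.
\end{definition}

\begin{proposition}\label{p:contr}
Let $\Y\subset E$ be finite, and let $y_g$ be the almost surely unique maximizer
of $\langle g,\cdot\rangle$ on $\Y$. For every dissipative $v:\Y\to E$ there is
a Borel set $\Omega_v\subset E$ such that
\begin{equation}\label{e:contr}
\E\exp\Big(\langle g,v(y_g)\rangle-\tfrac12|v(y_g)|^2\Big)
=1-\gamma(\Omega_v)\le1 .
\end{equation}
\end{proposition}
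\begin{proof}
See Section~\ref{s:p1}.
\end{proof}

\begin{remark}
If $y_g$ did not depend on $g$, the expectation would equal one. Thus choosing
$y$ after seeing $g$ contributes only a non-positive term. The identity is a
piecewise constant form of the Gaussian change of variables; see \cite{UZ} for
the general theory, including monotone shifts.

To see how it acts on a layer, let $v_1,\ldots,v_m$ be dissipative maps on $\Y$
with $|v_p|\le b$. Suppose that for each $y\in\Y$ some $y-\tau v_p(y)$ lies in
$\Y'$. Then $h_\Y(g)-h_{\Y'}(g)\le\tau\max_p\langle g,v_p(y_g)\rangle$, and
\eqref{e:contr} gives
\[
\G(\Y)\le\G(\Y')+\tau b\sqrt{2\log m}.
\]
For $m=1$ this is a case of the classical Gaussian contraction inequality. For
$m>1$, the price of choosing the layer is proportional to $\tau$ and does not
depend on the complexity already accumulated.
\end{remark}

The lower bounds need no assumptions. The upper bounds use the following ones,
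in which $\beta\in(0,1/4]$ is an absolute constant fixed in the proof of
Lemma~\ref{l:comm}.
\begin{itemize}
\item[$(A_1)$] (Non-resonance) The numbers $\mu_2-\mu_1,\ldots,\mu_d-\mu_1$ are
linearly independent over $\mathbb Q$.
\item[$(A_2)$] (Dense coupling at level $a>0$) For each $j$, at most $\beta d$
indices $k\ne j$ satisfy $|B_{jk}|<a$.
\item[$(A_3)$] (Isotropic control) The operator $H_0$ is deterministic, the
eigenbasis of $H_1$ is Haar distributed on $\mathrm U(d)$, and $(A_1)$ holds
almost surely. In the \emph{real case}, $H_0$ is real symmetric and
$\mathrm U(d)$ is replaced by $\mathrm O(d)$.
\end{itemize}

\begin{remark}
Assumption $(A_1)$ holds for Lebesgue almost every $H_1$. Assumption $(A_2)$
allows some couplings to vanish and does not restrict their phases. Assumption
$(A_3)$ holds for the Gaussian unitary and orthogonal ensembles, and for every
conjugation invariant law with a density.
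\end{remark}

\begin{theorem}[Lower bounds for every system]\label{t:low}
For all $H_0,H_1$ and all $T,\epsilon\ge0$,
\begin{equation}\label{e:growth}
\G(\F^T)\le\sqrt2\,d+14\,d\,\bar r\,T ,
\end{equation}
and
\begin{equation}\label{e:vol}
\mathfrak m\Big\{U:\min_{U'\in\F^T}\|U-U'\|_F\le\epsilon\sqrt d\Big\}
\le\exp\Big[-\frac{d^2}{2}
\Big(1-\sqrt{\frac2d}-\sqrt2\,\epsilon-\frac{14\bar rT}{\sqrt d}\Big)_+^2\Big].
\end{equation}
Moreover, for $d\ge8$ and with $1/0=\infty$,
\begin{equation}\label{e:low}
\Tg\ge\frac{\sqrt d}{28\,\bar r}\ge\frac{\sqrt d}{28\,\sigma},\qquad
\Ts\ge\frac{\pi}{2r_{\min}}\ge\frac{\pi}{2\sigma}.
\end{equation}
\end{theorem}
\begin{proof}
See Section~\ref{s:p2}.
\end{proof}

\begin{remark}
For example, let $d\ge32$. In time $\sqrt d/(56\sigma)$, at most a fraction
$e^{-d^2/32}$ of all gates can be approximated with $\epsilon=1/6$. The proof
applies unchanged to any number of commuting control Hamiltonians. The bound on
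$\Ts$ is the usual Mandelstam--Tamm argument \cite{MT} and is included for
comparison.
\end{remark}

\begin{theorem}[Upper bounds for densely coupled systems]\label{t:up}
Under $(A_1)$ and $(A_2)$,
\[
\Tg\le\frac Ca,\qquad \Ts\le\frac{1024\pi\,\|\Ht\|}{a^2d}.
\]
If $B$ is real, then also $\Ts\le40\pi/(a\sqrt d)$.
\end{theorem}
\begin{proof}
See Section~\ref{s:p3}.
\end{proof}

A coupling of size $a$ exchanges two isolated levels in time $\pi/(2a)$. So an
arbitrary gate on $d$ levels costs only a bounded number of such exchange times.
The next example shows that the factor $\|\Ht\|$ in the state bound is necessary
for complex couplings.

\begin{example}\label{x:hilbert}
Let $H_0=B$ with $B_{jk}=iad/(j-k)$ for $j\ne k$. Then $|B_{jk}|\ge a$ and
$\|\Ht\|\le\pi ad$, while $\Ts\ge(1-1/d)/a$.
\end{example}
\begin{proof}
See Appendix~\ref{a:ex}.
\end{proof}

\begin{theorem}[Sharp times for generic systems]\label{t:gen}
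Assume $(A_3)$ and $d\ge8$. With probability at least
$1-Cd\exp(-cd/\kappa^2)$,
\[
\frac{\sqrt d}{28\,\sigma}\le\Tg\le\frac{C\sqrt d}{\sigma},\qquad
\frac{\pi}{2\sigma}\le\Ts\le\frac{C\kappa}{\sigma}.
\]
In the real case the last bound improves to $\Ts\le C/\sigma$.
\end{theorem}
\begin{proof}
See Section~\ref{s:p4}.
\end{proof}

\begin{remark}
Let $H_0$ have eigenvalues $\lambda_1,\ldots,\lambda_d$, taken from a fixed
sequence with $\lambda_k/k^\alpha\to1$ for some $\alpha>0$. Then
$d^{-\alpha}\sigma$ converges to the standard deviation of $x^\alpha$ for $x$
uniform on $[0,1]$, and $\kappa$ stays bounded. Hence, with probability
exponentially close to one,
\[
\Ts\asymp d^{-\alpha},\qquad \Tg\asymp d^{1/2-\alpha},
\]
with constants depending on $\alpha$. The state-to-state time vanishes for every
$\alpha>0$. The gate time diverges for $\alpha<1/2$, has constant order for
$\alpha=1/2$, and vanishes for $\alpha>1/2$.
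\end{remark}

\begin{remark}
Three comparisons with earlier work are useful; see also Table~\ref{t:cmp}.
\begin{itemize}
\item[(i)] Suppose that all couplings are comparable to $a$. The flag manifold
$\mathrm U(d)/\D$, which underlies \cite{AC}, has Frobenius diameter of order
$\sqrt d$. The set $\V$ has outer radius of order $ad$ and inner radius $O(a)$.
Comparing $\V$ with balls therefore gives at best
$1/(a\sqrt d)\lesssim\Tg\lesssim\sqrt d/a$. Theorems~\ref{t:low} and \ref{t:up}
improve each side by $\sqrt d$ and close the gap.
\item[(ii)] The lower bounds in \cite{ARBR,LARR,WB,KOM} apply to a specified
gate, whereas \eqref{e:vol} concerns most gates. We know of no earlier bound
that forces $\|H_0\|\Tg\to\infty$ along every sequence of single-input systems
of growing dimension. The upper bound of \cite{LABR} also covers sparse coupling
graphs, which $(A_2)$ excludes. On dense graphs we remove its factor of order
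$d^3$ and its dependence on the weakest coupling.
\item[(iii)] We treat the question of \cite{CM} in the form given in
Section~\ref{s:form}, with unbounded controls and the worst pair of states. We
make no claim about versions with other constraints on the control.
\end{itemize}
\end{remark}

\begin{table}[ht]
\centering
\caption{Orders of bounds on $\Tg$ when all couplings are comparable to $a$ and
diagonal gates take no time.}\label{t:cmp}
\begin{tabular}{lcc}
\toprule
Method & Lower bound & Upper bound\\
\midrule
Comparison with Frobenius balls, at best & $1/(a\sqrt d)$ & $\sqrt d/a$\\
Lee et al.\ \cite{LABR} & -- & $d^3/a$\\
This paper & $1/a$ & $1/a$\\
\bottomrule
\end{tabular}
\end{table}

\section{Proofs}\label{s:proofs}

\subsection{Proof of Proposition~\ref{p:contr}}\label{s:p1}

\begin{proof}
For $y\in\Y$ let
\[
\mathcal N_y=\{x\in E:\ \langle x,y\rangle>\langle x,y'\rangle
\text{ for all }y'\in\Y\setminus\{y\}\}.
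\]
These sets partition $E$ up to a null set, and $y_g=y$ when $g\in\mathcal N_y$.
Completing the square in the Gaussian density shows that the expectation in
\eqref{e:contr} equals $\sum_y\gamma(\mathcal N_y-v(y))$.

The translates $\mathcal N_y-v(y)$ are pairwise disjoint. Otherwise there would
be $y\ne y'$, $x\in\mathcal N_y$ and $x'\in\mathcal N_{y'}$ with
$x-v(y)=x'-v(y')$, and then
\[
0<\langle x-x',y-y'\rangle=\langle v(y)-v(y'),y-y'\rangle\le0 .
\]
Take $\Omega_v$ to be the complement of their union.
\end{proof}

\subsection{Proof of Theorem~\ref{t:low}}\label{s:p2}

The first lemma measures the complexity of a single layer.

\begin{lemma}\label{l:width}
Let $Z$ be a random Hermitian matrix with
$\E e^{\langle Z,A\rangle}\le e^{\|A\|_F^2/2}$ for all Hermitian $A$. Then
$\E\max_{A\in\V}\langle Z,A\rangle\le14\,d\,\bar r$.
\end{lemma}
\begin{proof}
Order the levels so that $r_1\ge\dots\ge r_d$. For $0\le p\le\log_2d$, let
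$B^{(p)}$ keep the entries of $B$ with $2^p\le\max(j,k)<2^{p+1}$. Then
$B=\sum_pB^{(p)}$ and $\|B^{(p)}\|_F^2\le2^{p+1}r_{2^p}^2$.

The function $z\mapsto\langle Z,B^{(p)}\circ zz^*\rangle$ depends on fewer than
$2^{p+1}$ coordinates. It is real affine in each of them, since $B^{(p)}$ has
zero diagonal. Its maximum over $|z_j|\le1$ is therefore at most its maximum
over $z_j\in\{\pm1\pm i\}$. There are at most $4^{2^{p+1}}$ such choices, and
each has $\|B^{(p)}\circ zz^*\|_F=2\|B^{(p)}\|_F$. The maximal inequality for
sub-Gaussian variables gives
\[
\E\max_{\|z\|_\infty\le1}\langle Z,B^{(p)}\circ zz^*\rangle
\le2\|B^{(p)}\|_F\sqrt{2\cdot2^{p+1}\log4}
\le4\sqrt{2\log4}\;2^pr_{2^p}.
\]
Now sum over $p$, using $\sum_p2^pr_{2^p}\le2\sum_jr_j$ and
$8\sqrt{2\log4}<14$.
\end{proof}

The second lemma links \eqref{e:sys}, \eqref{e:cont} and \eqref{e:disc}. Put
$b=\|B\|$, so that $\|A\|\le b$ on $\V$.

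\begin{lemma}\label{l:conv}
We have $\F^{T}\subset\Y^{T'}$ whenever $T<T'$. For $T>0$, every element of
$\Y^T$ is within operator distance $\tau+T(b^2+1)\tau$ of $\Y_L^L$.
\end{lemma}
\begin{proof}
Let $D(t)\in\D$ be the propagator of the diagonal Hamiltonian $H_0-B+u(t)H_1$,
and put $V=D^*U_u$. Then $i\dot V=D^*BD\,V$. Fix $t_0\le T'$ and
$\vartheta\in\mathbb R$, and set $D_0=e^{i\vartheta}D(t_0)$. The curve
$Y(t)=D_0V(t)$ starts in $\D$ and ends at $Y(t_0)=e^{i\vartheta}U_u(t_0)$. It
solves \eqref{e:cont} with $A(t)=D_0D(t)^*BD(t)D_0^*\in\V$. Continuing with
$A=0$ until time $T'$ and taking closures proves the inclusion.

Next consider a solution of \eqref{e:cont} on an interval of length $\tau$. The
average $\bar A$ of $A(t)$ on this interval lies in $\V$. Both the propagator
and $e^{-i\tau\bar A}$ are within $\tau^2b^2/2$ of $I-i\tau\bar A$. Replacing
$\bar A$ by a nearest point of $\V_L$ adds an error of at most $\tau^2$. Errors
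in products of unitaries add. Summing over the $L$ intervals and rounding the
initial value proves the second claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:low}]
\emph{Step 1. The recursion over layers.}
Let $T>0$. Fix $l<L$, and let $Y_g$ maximize $\langle g,\cdot\rangle$ on the
finite set $\Y_L^{l+1}$. Define a random Hermitian matrix $Z$ by
\[
\langle Z,A\rangle=\langle g,-iAY_g\rangle\qquad\text{for all Hermitian }A .
\]
For fixed $A$, the linear map $Y\mapsto-iAY$ is skew-symmetric and hence
dissipative. Also $\|AY_g\|_F=\|A\|_F$, because $Y_g$ is unitary. By
Proposition~\ref{p:contr}, $Z$ satisfies the hypothesis of Lemma~\ref{l:width}.

By \eqref{e:disc}, there is $A_g\in\V_L$ with $e^{i\tau A_g}Y_g\in\Y_L^l$.
Therefore
\[
h_{\Y_L^{l+1}}(g)-h_{\Y_L^l}(g)\le\langle g,(I-e^{i\tau A_g})Y_g\rangle
\le\tau\max_{A\in\V}\langle Z,A\rangle+\tfrac12\tau^2b^2\sqrt d\,\|g\|_F .
\]
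Since $\E\|g\|_F\le\sqrt2\,d$, taking expectations yields
\begin{equation}\label{e:rec}
\G(\Y_L^{l+1})\le\G(\Y_L^l)+14\,d\,\bar r\,\tau+b^2d^{3/2}\tau^2 .
\end{equation}

\emph{Step 2. Infinitely many layers.}
We have $\G(\Y_L^0)\le\G(\D)=\sum_j\E|g_{jj}|\le\sqrt2\,d$. Sum \eqref{e:rec}
over $l$ and let $L\to\infty$, with the system and $T$ fixed. The quadratic
terms and the discretization error of Lemma~\ref{l:conv} tend to zero. Hence
$\G(\Y^T)\le\sqrt2\,d+14d\bar rT$ for every $T>0$. The inclusion in
Lemma~\ref{l:conv}, with $T'\downarrow T$, gives \eqref{e:growth}.

\emph{Step 3. From complexity to measure.}
Let $\mathcal S$ be the set in \eqref{e:vol}. Then
\begin{equation}\label{e:S}
\G(\mathcal S)\le\G(\F^T)+\sqrt2\,\epsilon\,d^{3/2}.
\end{equation}
In the polar decomposition $g=W|g|$, the unitary $W$ is Haar distributed and
independent of $|g|$, and $\langle g,W\rangle=\tr|g|$. Wick's formula gives
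$\E\tr|g|^2=2d^2$ and $\E\tr|g|^4=8d^3$. By H\"older's inequality,
\[
\E\tr|g|\ge(2d^2)^{3/2}(8d^3)^{-1/2}=d^{3/2}.
\]
The function $h_{\mathcal S}$ is $\sqrt d$-Lipschitz, and it is at least
$\tr|g|$ on the event $W\in\mathcal S$. For $\lambda\ge0$, Jensen's inequality,
independence and Gaussian concentration give
\[
\mathfrak m(\mathcal S)\,e^{\lambda d^{3/2}}
\le\E\big[\mathbf 1_{\{W\in\mathcal S\}}e^{\lambda\tr|g|}\big]
\le\E e^{\lambda h_{\mathcal S}(g)}
\le e^{\lambda\G(\mathcal S)+\lambda^2d/2}.
\]
Choose $\lambda=(d^{3/2}-\G(\mathcal S))_+/d$ and use \eqref{e:growth} and
\eqref{e:S}. This proves \eqref{e:vol}. If $\Tg<\infty$, then $T=\Tg$ and
$\epsilon=0$ give $14\bar r\,\Tg\ge\sqrt d-\sqrt2$, which is at least
$\sqrt d/2$ for $d\ge8$.

\emph{Step 4. States.}
Let $\psi(t)=U_u(t)e_j$ and $p(t)=|\psi_j(t)|^2$. Diagonal terms do not affect
$p$, so $|\dot p|\le2r_j\sqrt{p(1-p)}$. Thus $p(t)\ge\cos^2(r_jt)$ for
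$r_jt\le\pi/2$, and reaching a state orthogonal to $e_j$ takes time at least
$\pi/(2r_j)$. With \eqref{e:rs}, this finishes the proof of \eqref{e:low}.
\end{proof}

\subsection{Proof of Theorem~\ref{t:up}}\label{s:p3}

We first identify Hamiltonians that can be simulated quickly in both directions
of time. Simulation through entrywise products goes back to work on spin
interactions \cite{WJB}. The rounding argument below is Krivine's \cite{Kri}.

\begin{lemma}\label{l:sim}
Assume $(A_1)$, and let $\Delta$ be real diagonal.
\begin{itemize}
\item[(i)] $\T(e^{-i(tA+\Delta)})\le t$ for all $A\in\V$ and $t\ge0$.
\item[(ii)] $\T(e^{-i(B\circ X+\Delta)})\le2\|X\|$ for all Hermitian $X$ with
zero diagonal.
\end{itemize}
\end{lemma}
\begin{proof}
(i) A pulse of amplitude $s/t$ and duration $t\downarrow0$ produces $e^{-isH_1}$
in the limit. By $(A_1)$ and Kronecker's theorem, these gates are dense in $\D$
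modulo phases. So $\T=0$ on $\D$, and $\T(e^{-itDH_0D^*})\le t$ for $D\in\D$.
The matrix $tA+\Delta$ is a real diagonal matrix plus a finite sum
$\sum_pt_pD_pH_0D_p^*$ with $t_p\ge0$ and $\sum_pt_p=t$. The claim follows from
the Lie product formula, subadditivity and lower semicontinuity.

(ii) By (i), it suffices to show that $B\circ X\in\V$ when $\|X\|\le1/2$. The
real symmetric matrix
\[
\widehat X=\begin{pmatrix}\re X&-\im X\\ \im X&\re X\end{pmatrix}
\]
has zero diagonal and norm $\|X\|$. Let $\Sigma$ be obtained by applying
$x\mapsto\sin(\pi x/2)$ to each of its entries. Schur's inequality
$\|P\circ Q\|\le\|P\|\|Q\|$ and the power series of the sine give
$\|\Sigma\|\le\sinh(\pi/4)<1$. So $I+\Sigma$ is a correlation matrix.

Let $(\xi,\eta)\in\{\pm1\}^d\times\{\pm1\}^d$ be the signs of a centered
Gaussian vector with covariance $I+\Sigma$. Standard Gaussians with correlation
$\rho$ have sign correlation $(2/\pi)\arcsin\rho$. Hence $(\xi,\eta)$ has
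covariance $I+\widehat X$. The vector $z=(\xi+i\eta)/\sqrt2$ has unimodular
entries and $\E zz^*=I+X$. Therefore $B\circ X=\E(B\circ zz^*)\in\V$.
\end{proof}

Assume now $(A_1)$ and $(A_2)$. Define Hermitian matrices $N$ and $S$ with zero
diagonal by setting, for $j\ne k$,
\[
(N_{jk},S_{jk})=
\begin{cases}(0,\ a/B_{jk}),&|B_{jk}|\ge a,\\ (1,\ 0),&|B_{jk}|<a .\end{cases}
\]
For Hermitian $K$, let $\Pi K=K-N\circ K$. The off-diagonal part of $\Pi K$ is
$a^{-1}B\circ(S\circ K)$, so Lemma~\ref{l:sim} gives
\begin{equation}\label{e:cost}
\T(e^{-is\Pi K})\le\frac{2|s|}{a}\,\|S\circ K\|,\qquad s\in\mathbb R .
\end{equation}
For a particular $K$, the norm $\|S\circ K\|$ may be much larger than $\|K\|$,
and $\Pi K$ may be far from $K$. Neither happens for a typical Gaussian $K$. We
therefore express an arbitrary Hamiltonian through commutators of Gaussian
matrices.

\begin{lemma}\label{l:comm}
There are absolute constants $\beta\in(0,1/4]$, $m\in\mathbb N$ and $C_2$ with
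the following property. Under $(A_2)$, for every traceless Hermitian $H$ with
$\|H\|\le1$ there are Hermitian $K_1,K_1',\ldots,K_m,K_m'$ such that
\[
\Big\|H-\sum_{l=1}^mi[\Pi K_l,\Pi K_l']\Big\|\le\frac1{16},\qquad
\sum_{l=1}^m\big(\nu(K_l)+\nu(K_l')\big)\le C_2,
\]
where $\nu(K)=\|\Pi K\|+\|S\circ K\|$.
\end{lemma}
\begin{proof}
Let $G=(g+g^*)/(2\sqrt d)$ and $G'=\frac i2[H,G]$. Then $\sqrt d\,G$ is a
standard Gaussian vector in the space of Hermitian matrices. We have $\E G^2=I$
and $\E GHG=d^{-1}(\tr H)I=0$, so
\begin{equation}\label{e:mean}
\E\,i[G,G']=\E\big(\tfrac12G^2H+\tfrac12HG^2-GHG\big)=H .
\end{equation}
Let $(G_l,G_l')$, $1\le l\le m$, be independent copies of $(G,G')$.

\emph{Step 1. Entrywise multipliers.}
Lata{\l}a's theorem \cite{Lat} states that a real matrix $X$ with independent
centered entries satisfies
\[
\E\|X\|\le C\Big[\max_j\Big(\sum_k\E X_{jk}^2\Big)^{1/2}
+\max_k\Big(\sum_j\E X_{jk}^2\Big)^{1/2}
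+\Big(\sum_{j,k}\E X_{jk}^4\Big)^{1/4}\Big].
\]
Let $R$ be Hermitian, with $|R_{jk}|\le1$ and at most $\theta d$ nonzero entries
in each row, where $\theta\le1$. Applying the theorem to the real and imaginary
parts of $R\circ g$ gives $\E\|R\circ G\|\le C\theta^{1/4}$. The first and
second moments of a seminorm of a centered Gaussian vector are equivalent
\cite{LT}, so the $L^2$ norm obeys a bound of the same form.

The map $K\mapsto\frac i2[H,K]$ is a contraction for $\|\cdot\|_F$. Hence $G$
has the law of $G'$ plus an independent centered Gaussian matrix. By Jensen's
inequality,
\begin{equation}\label{e:lat}
\big(\E\|R\circ G'\|^2\big)^{1/2}\le\big(\E\|R\circ G\|^2\big)^{1/2}
\le C_1\theta^{1/4}.
\end{equation}
This applies with $\theta=\beta$ to $R=N$. It applies with $\theta=1$ to $S$,
to $\mathbf 1\mathbf 1^{\top}$ and to $\mathbf 1\mathbf 1^{\top}-N$.

\emph{Step 2. Choice of $m$.}
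Put $\bar H=m^{-1}\sum_li[G_l,G_l']$. For a unit vector $x\in\mathbb C^d$,
\[
x^*\bar Hx=-\frac2m\sum_{l=1}^m\im\big((G_lx)^*G_l'x\big).
\]
The maps $K\mapsto Kx$ and $K\mapsto\frac i2[H,K]x$ are contractions from the
Hermitian matrices with the Frobenius norm to $\mathbb C^d=\mathbb R^{2d}$. So
$x^*\bar Hx=\zeta^{\top}Q\zeta$, where $\zeta=(\sqrt d\,G_l)_l$ is standard
Gaussian, $\|Q\|\le2/(md)$ and $\operatorname{rank}Q\le2md$. In particular
$\|Q\|_F^2\le8/(md)$. The Hanson--Wright inequality \cite{Ver} reads
\[
\PP\big(|\zeta^{\top}Q\zeta-\tr Q|>t\big)
\le2\exp\big(-c\min\{t^2/\|Q\|_F^2,\ t/\|Q\|\}\big).
\]
With \eqref{e:mean}, it gives $\PP(|x^*(\bar H-H)x|>1/64)\le2e^{-cmd}$.

The unit sphere has a $1/4$-net with at most $9^{2d}$ points. The norm of a
Hermitian matrix is at most twice the largest modulus of its quadratic form on
such a net. We can therefore fix an absolute $m$ so that
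$\|\bar H-H\|\le1/32$ with probability at least $3/4$.

\emph{Step 3. Choice of $\beta$.}
Since $[G,G']-[\Pi G,\Pi G']=[N\circ G,G']+[\Pi G,N\circ G']$, the
Cauchy--Schwarz inequality and \eqref{e:lat} give
\[
\E\Big\|\bar H-\frac1m\sum_li[\Pi G_l,\Pi G_l']\Big\|\le4C_1^2\beta^{1/4}.
\]
Fix $\beta\le1/4$ so that $16C_1^2\beta^{1/4}\le1/32$. By Markov's inequality,
the last norm is at most $1/32$ with probability at least $3/4$. Likewise,
$\sum_l(\nu(G_l)+\nu(G_l'))\le16mC_1$ with probability at least $3/4$.

The three events have a common outcome. For it, take $K_l=G_l/\sqrt m$,
$K_l'=G_l'/\sqrt m$ and $C_2=16\sqrt m\,C_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:up}]
Steps 1 and 2 treat gates by a commutator iteration of Solovay--Kitaev type
\cite{DN}. Steps 3--5 treat states.

\emph{Step 1. Halving the distance to the identity.}
Let $\mathcal U_\delta$ be the set of gates $e^{i\vartheta}e^{-i\delta H}$ with
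$\vartheta\in\mathbb R$ and $H$ traceless Hermitian, $\|H\|\le1$. Given such an
$H$, apply Lemma~\ref{l:comm} and define
\[
W(s)=\prod_{l=1}^me^{-is\Pi K_l'}\,e^{-is\Pi K_l}\,e^{is\Pi K_l'}\,e^{is\Pi K_l}.
\]
By \eqref{e:cost}, $\T(W(s))\le4C_2s/a$ for $s\ge0$. The second-order Taylor
polynomial of $W$ at zero is $I+s^2\sum_l[\Pi K_l,\Pi K_l']$, and
$\|W'''(s)\|\le(2C_2)^3$ for all $s$. Consequently
\[
\|W(\sqrt\delta)-e^{-i\delta H}\|
\le\frac\delta{16}+\frac43C_2^3\delta^{3/2}+\frac{\delta^2}2\le\frac\delta8
\]
for all $\delta\le\delta_0$, where $\delta_0\in(0,1)$ is absolute.

Thus $W(\sqrt\delta)^*e^{-i\delta H}=e^{-iH'}$ for a Hermitian $H'$ with
$\|H'\|\le\pi\delta/16$. The traceless part of $H'$ has norm at most
$\pi\delta/8<\delta/2$. So for $\delta\le\delta_0$, every $U\in\mathcal U_\delta$
can be written as
\[
U=WU',\qquad \T(W)\le4C_2\sqrt\delta/a,\qquad U'\in\mathcal U_{\delta/2}.
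\]

\emph{Step 2. All gates.}
Iterate this factorization, starting from $U\in\mathcal U_{\delta_0}$. The
remainders tend to $I$ modulo phases. By lower semicontinuity,
\[
\T(U)\le\frac{4C_2}{a}\sum_{k\ge0}\sqrt{2^{-k}\delta_0}\le\frac{14C_2}{a}.
\]
Every gate belongs to $\mathcal U_{2\pi}$ and is therefore a product of
$\lceil2\pi/\delta_0\rceil$ elements of $\mathcal U_{\delta_0}$. This proves
$\Tg\le C/a$.

\emph{Step 3. Spreading a state.}
Fix a unit vector $\psi_0$ and put
\[
f(T)=d^{-1/2}\max_{U\in\F^T}\|U\psi_0\|_1 .
\]
This function is nondecreasing and at most one. It equals one exactly when some
vector in $\F^T\psi_0$ is \emph{flat}, meaning that all its entries have modulus
$d^{-1/2}$.

Fix $T$ with $f(T)<1$ and a maximizing state $\psi$. Since $\T=0$ on $\D$, we
may assume that its entries are nonnegative. Let $\psi_{\rm av}$ be their
average, and set
\[
s=\|\psi-\psi_{\rm av}\mathbf 1\|_2=\sqrt{1-f(T)^2},\qquad
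\Psi=\diag(\psi),\qquad M=\frac1{2i}[B,\Psi].
\]
The matrix $M$ is Hermitian with zero diagonal, and
$|M_{jk}|=|B_{jk}|\,|\psi_k-\psi_j|/2$. If $\|z\|_\infty\le1$, then
$A=(\bar z_jB_{jk}z_k)_{j,k}$ lies in $\V$ by \eqref{e:poly}, and
\[
\|e^{-itA}\psi\|_1\ge\re(\mathbf 1^{\top}e^{-itA}\psi)
=\|\psi\|_1+t\,z^*Mz+O(t^2).
\]
By Lemma~\ref{l:sim}(i),
\begin{equation}\label{e:dini}
\liminf_{t\downarrow0}\frac{f(T+t)-f(T)}{t}\ge\frac{q_+}{\sqrt d},
\qquad\text{where } q_\pm=\max_{\|z\|_\infty\le1}(\pm z^*Mz).
\end{equation}

\emph{Step 4. A lower bound on $q_+$.}
Let $\rho$ be a median of the entries of $\psi$. Let $x$ be whichever of
$(\psi-\rho\mathbf 1)_+$ and $(\rho\mathbf 1-\psi)_+$ has the larger norm. Then
$\|x\|_2\ge s/\sqrt2$, and $J=\{j:x_j=0\}$ has at least $d/2$ elements. For
$j\in J$ and every $k$ we have $|\psi_k-\psi_j|\ge x_k$. By $(A_2)$, each
$k\notin J$ has $|B_{jk}|\ge a$ for at least $d/4$ indices $j\in J$. Hence
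\[
\sum_j\Big(\sum_k|M_{jk}|^2\Big)^{1/2}
\ge\frac a2\sum_{j\in J}\Big(\sum_{k:|B_{jk}|\ge a}x_k^2\Big)^{1/2}
\ge\frac{a}{2\|x\|_2}\sum_{j\in J}\ \sum_{k:|B_{jk}|\ge a}x_k^2
\ge\frac{ad}{8}\|x\|_2 .
\]
Let $\varepsilon$ be a vector of independent uniform signs. Khintchine's
inequality $\E|\sum_kc_k\varepsilon_k|\ge\|c\|_2/\sqrt2$ holds for complex
coefficients \cite{LO}. It gives
\[
\E\|M\varepsilon\|_1\ge\ell:=ads/16 .
\]

We pass to the one-sided maximum $q_+$ by a perturbation argument similar to
that of Bollob\'as and Scott \cite{BS} for graph discrepancy. Choose
$w=w(\varepsilon)$ with $\|w\|_\infty\le1$ and
$w^*M\varepsilon=\|M\varepsilon\|_1$. Test with $z=(\varepsilon+tw)/2$, where
$0\le t\le1$. Since $\E\,\varepsilon^{\top}M\varepsilon=\tr M=0$,
\begin{equation}\label{e:q}
4q_+\ge2t\ell-t^2q_- .
\end{equation}
Diagonal matrices commute, so $M=\frac1{2i}[\Ht,\Psi-\psi_{\rm av}I]$. It
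follows that
\[
|z^*Mz'|\le\Gamma:=\|\Ht\|\sqrt d\,s
\qquad\text{whenever }\|z\|_\infty,\|z'\|_\infty\le1 .
\]
In particular $q_-\le\Gamma$ and $\ell\le\Gamma$. Taking $t=\ell/\Gamma$ in
\eqref{e:q} gives $q_+\ge\ell^2/(4\Gamma)$.

If $B$ is real, then $M$ is purely imaginary, and replacing $z$ by $\bar z$
shows that $q_-=q_+$. Taking $t=1$ then gives $q_+\ge2\ell/5$. In summary,
$q_+/\sqrt d\ge\omega s$, where
\[
\omega=\frac{a^2d}{1024\,\|\Ht\|}\quad\text{in general},\qquad
\omega=\frac{a\sqrt d}{40}\quad\text{if $B$ is real}.
\]

\emph{Step 5. Joining two states.}
Let $T_0=\pi/(2\omega)$ and suppose that $f(T_0)<1$. On $[0,T_0]$ the function
$\arcsin f$ is nonnegative and nondecreasing. By \eqref{e:dini} and Step~4, its
derivative is at least $\omega$ almost everywhere. The increment of a
nondecreasing function is at least the integral of its derivative, so
$\arcsin f(T_0)\ge\pi/2$. This is a contradiction. Hence $\psi_0$ can be steered
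to a flat state in time $T_0$.

The system with drift $-H_0$ satisfies the same assumptions, and its time
function is $U\mapsto\T(U^{-1})$. So any target $\psi_1$ can be reached from
some flat state in time $T_0$. Any two flat states differ by an element of
$\D$. Therefore $\Ts\le\pi/\omega$, which gives both state bounds.
\end{proof}

\subsection{Proof of Theorem~\ref{t:gen}}\label{s:p4}

It remains to verify that isotropic systems are densely coupled.

\begin{lemma}\label{l:rand}
There is an absolute constant $\eta>0$ such that, under $(A_3)$, assumption
$(A_2)$ holds with $a=\eta\sigma/(2\sqrt d)$ with probability at least
$1-Cd\exp(-cd/\kappa^2)$.
\end{lemma}
\begin{proof}
See Appendix~\ref{a:rand}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:gen}]
The lower bounds are \eqref{e:low} and hold for every $H_1$. On the event of
Lemma~\ref{l:rand}, Theorem~\ref{t:up} gives
\[
\Tg\le\frac{2C\sqrt d}{\eta\sigma},\qquad
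\Ts\le\frac{4096\pi\,\kappa}{\eta^2\sigma}.
\]
In the real case $B$ is real, so also $\Ts\le80\pi/(\eta\sigma)$.
\end{proof}

\section{Conclusion}\label{s:concl}

Following the Gaussian complexity of the reachable set layer by layer gives a
speed limit of order $\sqrt d/\sigma$ for every single-input quantum system.
Generic systems attain it up to an absolute constant whenever the traceless
drift has stable rank at least $C\log d$. For power-law spectra, controlling
gates is slower than controlling states by exactly the order $\sqrt d$.

Three questions are not settled here. We have not found the optimal constants.
We do not know whether the factor $\kappa$ in the state bound can be removed for
complex isotropic systems. Finally, our upper bounds do not cover sparse
coupling graphs, and they need not be sharp for drifts of very small stable
rank.

\appendix

\section{Proof of Example~\ref{x:hilbert}}\label{a:ex}

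\begin{proof}
The bound $|B_{jk}|\ge a$ is immediate, and $\|B\|\le\pi ad$ is Hilbert's
inequality. Let $X=\diag(1/d,2/d,\ldots,1)$. It commutes with $H_1$, and
\[
i[B,X]=a(\mathbf 1\mathbf 1^{\top}-I)\succeq-aI .
\]
Hence $\frac{\mathrm d}{\mathrm dt}\psi^*X\psi\ge-a$ along every trajectory.
Steering $e_d$ to $e_1$ lowers $\psi^*X\psi$ by $1-1/d$, and so takes time at
least $(1-1/d)/a$.
\end{proof}

\section{Proof of Lemma~\ref{l:rand}}\label{a:rand}

\begin{proof}
Let $\mathbb K=\mathbb C$, or $\mathbb K=\mathbb R$ in the real case. Fix $j$.
In a fixed basis, the $j$th eigenvector $v$ of $H_1$ is uniform on the unit
sphere of $\mathbb K^d$, and
\[
r_j=\|\Ht v-(v^*\Ht v)v\|_2\ge\|\Ht v\|_2-|v^*\Ht v| .
\]
The function $\|\Ht v\|_2$ has mean square $\sigma^2$, and $v^*\Ht v$ has mean
zero. Both are $2\kappa\sigma$-Lipschitz on the sphere. By concentration on the
sphere \cite{Ver}, a $1$-Lipschitz function deviates from its mean by more than
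$t$ with probability at most $Ce^{-cdt^2}$. For a nonnegative function, the same
holds with the root mean square in place of the mean. Allowing a deviation of
$\sigma/4$ in each of the two functions, we get
\begin{equation}\label{e:rj}
\PP(r_j<\sigma/2)\le C\exp(-cd/\kappa^2).
\end{equation}

In the eigenbasis of $H_1$, the law of the matrix $H_0$ is invariant under
conjugation by the unitary, or orthogonal, matrices that fix $e_j$. Thus, given
$r_j>0$, the vector $Be_j/r_j$ is uniform on the unit sphere of $e_j^\perp$. It
has the law of $\zeta/\|\zeta\|_2$, where $\zeta\in\mathbb K^{d-1}$ has
independent standard Gaussian entries normalized by $\E|\zeta_k|^2=1$.

Put $\eta=\frac12\,4^{-1/\beta}$. We have $\PP(\|\zeta\|_2>2\sqrt d)\le e^{-d/2}$
and $\PP(|\zeta_k|<2\eta)\le2\eta$. By a union bound over subsets, more than
$\beta d$ entries satisfy $|\zeta_k|<2\eta$ with probability at most
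$2^d(2\eta)^{\beta d}=2^{-d}$. So with probability at least $1-2e^{-d/2}$, all
but at most $\beta d$ indices $k\ne j$ satisfy
$|B_{jk}|\ge\eta r_j/\sqrt d$. Combine this with \eqref{e:rj}, use $\kappa\ge1$,
and take a union bound over $j$.
\end{proof}

\end{document}
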